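\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Optimal sample sizes for probabilities of causation:\\ a finite-sample minimax approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilities of causation (PoCs) are usually reported through sharp bounds, which have to be estimated from experimental and observational samples. Existing sample size rules rest on the delta method, so they are asymptotic and hold at one fixed distribution. We determine the order of the sample size needed for a guarantee at all distributions. Consider $k$ treatments, $\ell$ outcome levels, and PoCs whose conditioning event has probability at least $h_0$. We show that $32(k\ell+\log(1/\alpha))/(h_0\eps)^2$ units in each experimental arm and in the observational sample suffice to estimate the bounds of all such PoCs simultaneously, within $\eps$ and with probability $1-\alpha$. For every $k\ge3$ and $\ell\ge2$, and for $\eps$ below an inverse power of $\log\log(k\ell)$, this is optimal up to an absolute constant. It is so for each of the two samples, among all estimators, and even for a single counterfactual event fixed in advance. For $k=2$ it is optimal up to a factor $\log\ell$. By contrast, the sample size given by the delta-method variance is bounded independently of $k$ and $\ell$.
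\end{abstract}

\section{Introduction}

Probabilities of causation (PoCs) describe how the same individual would respond to different treatments. They enter decisions for which an average effect is not enough. \citet{li2019unit} select customers by a weighted sum of PoCs, and \citet{mueller2023} use PoCs to separate the patients who benefit from a treatment from those who are harmed.

Data rarely determine a PoC, but they confine it to an interval. \citet{pearl1999} introduced the binary quantities PN, PS and PNS, and \citet{tian2000} computed their sharp bounds with the linear program of \citet{balke1995}. \citet{li2024} treated multi-valued variables, and \citet{shu2026} proved that closed-form bounds for conjunctions of counterfactual statements are sharp in every dimension.

Much less is known about how many samples the bounds require. \citet{li2022} gave a rule for binary PNS. The closest work to ours is \citet{cheng2026}. Their Theorem~1 shows that a plug-in bound is asymptotically normal when one term of its formula is optimal with a positive gap. Their Theorem~2 gives the limit at ties, by the directional delta method \citep{fang2019}. They derive a sample size from the asymptotic variance, and propose the same approach for multi-valued variables and linear combinations of PoCs. These results give no guarantee at a finite sample size and no lower bound. Finite-sample intervals for other causal bounds appear in \citet{shridharan2023} and \citet{zhou2026}, and \citet{gao2024} give rates for bounds on quadratic functions of continuous potential outcomes. It is also not evident that the plug-in estimator is the right one. For the $L_1$ distance, a basic piecewise-linear functional, the best estimator saves a factor logarithmic in the alphabet size \citep{valiant2011,jiao2018}.

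Here we treat all PoCs of $k$ treatments and $\ell$ outcome levels together, allowing arbitrary counterfactual events and their bounded linear combinations. The contributions are as follows.
\begin{itemize}
\item We bound the error of the plug-in estimator at every sample size and for all PoCs at once, with no uniqueness or gap condition (Theorem~\ref{thm1}). In the nondegenerate case the two limit theorems of \citet{cheng2026} follow, the first with an explicit error term (Corollary~\ref{cor2}).
\item We prove a matching lower bound for one prespecified PoC and arbitrary estimators (Theorem~\ref{thm2}). For $k\ge3$ and small $\eps$, the worst-case sample size per arm, and in the observational study, has exact order
\[
\frac{k\ell+\log(1/\alpha)}{h_0^2\eps^2}.
\]
In particular, no logarithmic saving is possible.
\item We show that a delta-method calculation never asks for more than $3z_{1-\alpha/2}^2/(h_0\eps)^2$ units per sample. At a fixed confidence level it can therefore be too small by a factor of order $k\ell$. This remains true if all distributions with ties are excluded.
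\end{itemize}

\section{Preliminaries}

The treatment $X$ takes values in $\{0,\dots,k-1\}$ and the outcome $Y$ in $\{0,\dots,\ell-1\}$, where $k,\ell\ge2$. We write $Y_j$ for the outcome under treatment $j$, so that $Y=Y_X$. The \emph{type} of an individual is $\omega=(X,Y_0,\dots,Y_{k-1})$. A structural causal model induces a distribution on types, and every distribution arises in this way. Put
\[
p_{jy}=P(Y_j=y),\qquad o_{jy}=P(X=j,Y=y),\qquad r_{jy}=p_{jy}-o_{jy}=P(X\ne j,Y_j=y).
\]
Let $\Theta$ be the set of $\theta=(p,o)$ such that $o$ and each $p_j=(p_{jy})_y$ are probability vectors and $r\ge0$. We call $z=(o,r)\in\mathbb R^{2k\ell}$ the vector of \emph{cells}.

\begin{definition}[Probability of causation]
A PoC is a pair $Q=(f,E)$, where $f$ maps types to $[0,1]$ and $E$ is a set of values of $(X,Y)$. Its value is $\mathbb E[f(\omega)\mid (X,Y)\in E]$. We write $h_Q(\theta)=\sum_{(j,y)\in E}o_{jy}$.
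\end{definition}

For $k=\ell=2$ and $f=\mathbf 1\{Y_1=1,Y_0=0\}$, we get PNS when $E$ is the whole space, PN when $E=\{(1,1)\}$, and PS when $E=\{(0,0)\}$. The multi-valued PoCs of \citet{li2024} and rescaled benefit functions are also covered.

\begin{definition}[Sharp bounds]
If $h_Q(\theta)>0$, then $U_Q(\theta)$ and $L_Q(\theta)$ are the largest and smallest values of $Q$ over all type distributions that induce $\theta$.
\end{definition}

Since $L_{(f,E)}=1-U_{(1-f,E)}$, it is enough to study upper bounds.

The data are independent samples: $N$ draws from each $p_j$, so $m=kN$ experimental units in total, and $n$ draws from $o$. Hats denote quantities computed from the empirical frequencies. Note that $\hat r=\hat p-\hat o$ may have negative entries.

\begin{definition}[Accuracy]
A possibly randomized estimator $\tilde U$ is \emph{$(\eps,\alpha,h_0)$-accurate} for $Q$ if $P_\theta(|\tilde U-U_Q(\theta)|>\eps)\le\alpha$ for every $\theta\in\Theta$ with $h_Q(\theta)\ge h_0$.
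\end{definition}

\section{Main Results}

We begin by writing Balke's program as a packing problem. This shows that the coefficients in the piecewise-linear form of the bounds can be taken in $[0,1]$. Say that the type $(x,y_0,\dots,y_{k-1})$ \emph{uses} the cell $o_{xy_x}$ and the cells $r_{jy_j}$ for $j\ne x$. Let $A$ be the $0$--$1$ incidence matrix of cells and types, and let $f_E=f\cdot\mathbf 1\{(x,y_x)\in E\}$. Define
\[
\Lambda_Q=\{\lambda=(\lambda^o,\lambda^r)\in[0,1]^{2k\ell}:\ A^\top\lambda\ge f_E,\ \ \lambda^o=0\text{ outside }E\}.
\]

\begin{lemma}[Packing form of the sharp bounds]\label{lem1}
Every $\theta\in\Theta$ is induced by a type distribution. If $h_Q(\theta)>0$, then
\begin{equation}\label{eq:lp}
h_Q(\theta)U_Q(\theta)=\max\{f_E^\top\pi:\ \pi\ge0,\ A\pi\le z\}=\min_{\lambda\in\Lambda_Q}\lambda^\top z .
\end{equation}
\end{lemma}

\begin{proof}
By definition, $h_QU_Q$ is the same maximum under the constraint $A\pi=z$. Since $f_E\ge0$, it suffices for the first equality to complete any $\pi\ge0$ with $A\pi\le z$ to an exact solution. Let $(o',r')=z-A\pi$, $t=1-\sum_\omega\pi_\omega$ and $t_j=\sum_yo'_{jy}$. Then $\sum_jt_j=t$ and $\sum_yr'_{jy}=t-t_j$. Set
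\[
\pi'(x,y_0,\dots,y_{k-1})=o'_{xy_x}\prod_{j\ne x}\frac{r'_{jy_j}}{t-t_j}\quad\text{if }t_x>0,
\]
and set it to zero if $t_x=0$. The denominators are at least $t_x$. The mass using cell $o_{jy}$ is $o'_{jy}$, and the mass using cell $r_{jy}$ is $\sum_{x\ne j}t_xr'_{jy}/(t-t_j)=r'_{jy}$ (both are zero if $t=t_j$). Hence $A(\pi+\pi')=z$. Taking $\pi=0$ also proves the first assertion.

By duality, the maximum equals $\min\{\lambda^\top z:\lambda\ge0,\ A^\top\lambda\ge f_E\}$. Truncating $\lambda$ at $1$ and setting $\lambda^o=0$ outside $E$ preserves feasibility and does not increase the objective.
\end{proof}

A \emph{formula} for $Q$ is a finite set $\mathcal F_Q\subset\Lambda_Q$ on which the minimum in \eqref{eq:lp} is attained for all $\theta\in\Theta$. We identify members whose linear forms agree on the affine hull of $\Theta$, which contains $\hat\theta$. The vertices of $\Lambda_Q$ give a formula. So does any closed form without redundant terms, such as those of \citet{tian2000}: a term that is optimal on an open subset of $\Theta$ agrees with a vertex on a smaller open set, hence on the affine hull. For any choice of formulas, the plug-in estimators are
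\[
\hat U_Q=\frac1{\hat h_Q}\min_{\lambda\in\mathcal F_Q}\lambda^\top\hat z\ \ \text{truncated to }[0,1],\qquad \hat L_{(f,E)}=1-\hat U_{(1-f,E)},
\]
with $\hat U_Q=1$ if $\hat h_Q=0$. Apart from the truncation, these are the estimators of \citet{cheng2026}. For $\alpha\in(0,1)$, put $d=2k\ell-k-1$, $\gamma=\min(k/2,6)$ and
\[
\Gamma=d+\sqrt{2d\log(1/\alpha)}+\log(1/\alpha),\qquad
\eta=\sqrt{\Big(\frac{\gamma}{N}+\frac2n\Big)\Gamma}.
\]

\begin{theorem}\label{thm1}
For all $\theta\in\Theta$ and $N,n\ge1$, with probability at least $1-\alpha$, every PoC $Q$ with $h_Q(\theta)>0$ satisfies
\[
\max\big\{|\hat U_Q-U_Q(\theta)|,\ |\hat L_Q-L_Q(\theta)|\big\}\le\frac{\eta}{\max\{h_Q(\theta),\hat h_Q\}} .
\]
\end{theorem}

\begin{proof}
Let $K_e=\sum_j\KL(\hat p_j\|p_j)$, $K_o=\KL(\hat o\|o)$ and $G=NK_e+nK_o$. By \citet[Theorem I.3]{agrawal2020}, the empirical distribution $\hat\mu$ of $s$ draws from a distribution $\mu$ on $q$ points satisfies $\mathbb E\exp\{ts\,\KL(\hat\mu\|\mu)\}\le(1-t)^{-(q-1)}$ for $0\le t<1$. By independence $\mathbb Ee^{tG}\le(1-t)^{-d}$, so $\log\mathbb Ee^{t(G-d)}\le dt^2/(2(1-t))$. The sub-gamma tail bound \citep[Section 2.4]{boucheron2013} gives $P(G>\Gamma)\le\alpha$. We work on the event $G\le\Gamma$, which does not involve $Q$. We may assume $\eta<1$, since otherwise the conclusion is trivial.

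Fix $Q$ and drop it from the notation. We claim that for $\lambda\in\Lambda_Q$ and $t\in[0,1]$,
\begin{equation}\label{eq:key}
\min(\lambda^\top z,\lambda^\top\hat z)\le1\quad\Longrightarrow\quad|\lambda^\top(\hat z-z)-t(\hat h-h)|\le\eta .
\end{equation}
The expression inside the absolute value equals $(\hat u-u)+g^\top(\hat o-o)$, where
\[
u=(\lambda^r)^\top p,\qquad \hat u=(\lambda^r)^\top\hat p,\qquad g=\lambda^o-\lambda^r-t\mathbf 1_E .
\]
All entries of $g$ lie in $[-1-t,1-t]$, because $\lambda^o=0$ outside $E$. The entries of $\hat o-o$ sum to zero, so Pinsker's inequality gives $|g^\top(\hat o-o)|\le\|\hat o-o\|_1\le\sqrt{2K_o}$.

Let $x=|\hat u-u|$. Pinsker's inequality in each arm gives $x\le\sqrt{kK_e/2}$. For a bound free of $k$, observe that $u=(\lambda^r)^\top r+(\lambda^r)^\top o\le\lambda^\top z+1$, and likewise $\hat u\le\lambda^\top\hat z+1$. Hence $\max(u,\hat u)\le2+x$. The function $\psi(a,b)=a\log(a/b)-a+b$ is nonnegative, convex and homogeneous of degree one, and $(a-b)^2\le2\max(a,b)\psi(a,b)$. Therefore
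\[
\frac{x^2}{2(2+x)}\le\psi(\hat u,u)\le\sum_{j,y}\lambda^r_{jy}\,\psi(\hat p_{jy},p_{jy})\le K_e .
\]
If $\gamma=6$, then $6K_e\le\eta^2<1$. This forces $x<1$, and hence $x\le\sqrt{6K_e}$. So $x\le\sqrt{\gamma K_e}$ for every $k$. By Cauchy--Schwarz, $\sqrt{\gamma K_e}+\sqrt{2K_o}\le\sqrt{(\gamma/N+2/n)G}\le\eta$, which proves \eqref{eq:key}.

If $\hat h=0$, then $h\le\|\hat o-o\|_1\le\eta$ and the conclusion is trivial. Let $\hat h>0$. If $\hat U>U$, choose $\lambda\in\mathcal F_Q$ optimal at $z$. Then $\lambda^\top z=Uh\le1$ and $\lambda^\top\hat z\ge\hat U\hat h$, so \eqref{eq:key} gives
\[
(\hat U-t)\hat h-(U-t)h\le\eta\qquad(0\le t\le1).
\]
If $\hat U<U$, choose $\lambda\in\mathcal F_Q$ optimal at $\hat z$. Then $\lambda^\top\hat z\le\hat U\hat h\le1$ and $\lambda^\top z\ge Uh$, so the same expression is at least $-\eta$. In both cases the choices $t=U$ and $t=\hat U$ give $\max(h,\hat h)|\hat U-U|\le\eta$. Replacing $f$ by $1-f$ gives the statement for $L$.
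\end{proof}

Confidence intervals and a sample size rule follow.

\begin{corollary}\label{cor1}
The intervals $\hat U_Q\pm\eta/\hat h_Q$ and $\hat L_Q\pm\eta/\hat h_Q$ cover the sharp bounds of all PoCs simultaneously with probability at least $1-\alpha$. On the same event, all bounds with $h_Q(\theta)\ge h_0$ are estimated within $\eps$, provided that
\[
\min(N,n)\ge\frac{32\,(k\ell+\log(1/\alpha))}{h_0^2\eps^2}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm1}, using $\gamma+2\le8$ and $\Gamma\le2d+\frac32\log(1/\alpha)\le4(k\ell+\log(1/\alpha))$.
\end{proof}

The next corollary gives a sample size beyond which the delta method applies.

\begin{corollary}\label{cor2}
Fix $Q$ and $\theta$ with $h=h_Q(\theta)>0$, and let $U=U_Q(\theta)$. Let $\mathcal F_0\subset\mathcal F_Q$ be the set of optimal terms, and let $\Delta=\min_{\lambda\in\mathcal F_Q\setminus\mathcal F_0}\lambda^\top z-hU\in(0,\infty]$. For $\lambda\in\mathcal F_0$, the statistic $S_\lambda=\lambda^\top\hat z-U\hat h_Q$ has mean zero and
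\begin{equation}\label{eq:var}
\operatorname{Var}S_\lambda\le\frac2N+\frac1n .
\end{equation}
If $\eta<\min\{\Delta/2,\,hU,\,h(1-U)\}$, then with probability at least $1-\alpha$,
\[
\hat h_Q(\hat U_Q-U)=\min_{\lambda\in\mathcal F_0}S_\lambda .
\]
If in addition $\mathcal F_0=\{\lambda\}$ and $s^2=\operatorname{Var}S_\lambda>0$, then
\[
\sup_t\big|P\{\hat h_Q(\hat U_Q-U)\le st\}-\Phi(t)\big|\le\alpha+\frac{2}{s\min(N,n)} .
\]
\end{corollary}

\begin{proof}
In the notation of the previous proof with $t=U$, we have $S_\lambda=(\hat u-u)+g^\top(\hat o-o)$. The first term has variance at most $\sum_{j,y}(\lambda^r_{jy})^2p_{jy}/N\le u/N\le2/N$. The second has variance at most $1/n$, since the entries of $g$ lie in an interval of length $2$.

On the event $G\le\Gamma$, Theorem~\ref{thm1} gives $0<\hat U_Q<1$. So $\hat h_Q\hat U_Q=\hat\lambda^\top\hat z\le1$ for a term $\hat\lambda$ that is optimal at $\hat z$. For $\lambda\in\mathcal F_0$, two uses of \eqref{eq:key} with $t=0$ give
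\[
\hat\lambda^\top z\le\hat\lambda^\top\hat z+\eta\le\lambda^\top\hat z+\eta\le hU+2\eta<hU+\Delta .
\]
Thus $\hat\lambda\in\mathcal F_0$, which proves the identity. Finally, $S_\lambda$ is a sum of independent centered terms, each bounded by $2/\min(N,n)$. The last claim follows from the Berry--Esseen inequality, whose constant is less than $1$.
\end{proof}

\begin{remark}\label{rem1}
Fix $\theta$ with $0<U<1$, let $N$ and $n$ grow proportionally, and take $\alpha=1/n$. Corollary~\ref{cor2} then gives Theorems 1 and 2 of \citet{cheng2026}, and $s^2/h^2$ is their delta-method variance. By \eqref{eq:var}, a calculation based on that variance is always satisfied by $N=n=3z_{1-\alpha/2}^2/(h_0\eps)^2$, whatever $k$ and $\ell$ are.
\end{remark}

The factor $k\ell$ in Corollary~\ref{cor1} thus does not show in the variance. Our second theorem says that it cannot be avoided.

\begin{theorem}\label{thm2}
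There is an absolute constant $c>0$ such that the following holds for all $k,\ell\ge2$, $h_0\in(0,1]$ and $\alpha\in(0,1/10]$. Let $T=\lceil\log_2\log_2(k\ell)\rceil$.
\begin{enumerate}
\item[(a)] If $k\ge3$ and $0<\eps\le c/T^7$, there is a PoC $Q$, with $f$ the indicator of an event, for which an $(\eps,\alpha,h_0)$-accurate estimator exists only if
\[
\min(N,n)\ge\frac{c\,(k\ell+\log(1/\alpha))}{h_0^2\eps^2}.
\]
\item[(b)] If $k=2$ and $0<\eps\le c/\log_2\ell$, the same holds with $k\ell$ replaced by $2\ell/\log_2\ell$.
\end{enumerate}
\end{theorem}

Part (b) uses the known method of moment matching and is completed in the Appendix. That method loses a logarithm, so part (a) needs a different construction. We hide one bit in the cells by repeated secret sharing \citep{shamir1979}. The samples are too noisy to reveal the bit, but a linear program with a linear number of constraints reads it from the exact cells, and this program can be realized as a sharp bound.

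The encoding is a concatenated code \citep{forney1966}. Iterated secret sharing was used for query lower bounds by \citet{beneliezer2020}. Writing a dynamic program as a linear program is in the spirit of \citet{martin1990}, and our last step is a percolation bound of the kind used by \citet{evans1999}.

We need two lemmas. Put $\kappa=\min(h_0,1/2)$. A \emph{slot} is a pair $(j,y)$ with $y\ge1$. Let $\mathcal H$ be a family of nonempty sets of slots, called \emph{edges}, each containing at most one slot of any treatment. For capacities $b\ge0$ on the slots, let
\[
\nu(b)=\max\Big\{\sum_{e\in\mathcal H}\pi_e:\ \pi\ge0,\ \sum_{e\ni v}\pi_e\le b_v\text{ for every slot }v\Big\}.
\]
Define the PoC $Q_{\mathcal H}$ by
\[
f=\mathbf 1\{X=0,\text{ and some }e\in\mathcal H\text{ has }Y_j=y\text{ for all }(j,y)\in e\},
\]
with $E=\{X=0\}$ if $h_0\le1/2$ and $E$ the whole space otherwise. Fix $b\ge0$ and a nonempty set $I$ of \emph{input} slots, all with $j\ge1$, and put $\beta=1/(4|I|)$. Call a vector $\delta$ supported on $I$ \emph{admissible} if
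\[
\|\delta\|_\infty\le\beta,\qquad b+\delta\ge0,\qquad\|b\|_1+\|\delta\|_1\le\kappa/2 .
\]

\begin{lemma}[Reduction to Poisson counts]\label{lem2}
Suppose that $Q_{\mathcal H}$ has an $(\eps,\alpha,h_0)$-accurate estimator and that $\min(N,n)\le M$, where $M\ge4\log(k/\alpha)$. Then there is a randomized function $\tilde\nu$ of independent counts
\[
Z_v^\pm\sim\Poi\big(2M(\beta\pm\delta_v)\big),\qquad v\in I,
\]
such that $P(|\tilde\nu-\nu(b+\delta)|>2\eps\kappa)\le2\alpha$ for every admissible $\delta$.
\end{lemma}

\begin{proof}
We associate a point $\theta$ with $\delta$. For treatment $0$, set $o_{0y}=b_{0y}$ for $y\ge1$, $o_{00}=\kappa-\sum_{y\ge1}b_{0y}$, and $p_{0y}=o_{0y}/\kappa$ for all $y$. For a slot $v$ of any other treatment, set $p_v=o_v+b_v+\delta_v$, where $o_v=0$ for $v\notin I$, and for $v\in I$,
\[
o_v=\beta\ \text{ if }N\le M,\qquad o_v=\beta-\delta_v\ \text{ otherwise}.
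\]
Put the remaining observational mass, which is at least $1-\kappa-2\beta|I|\ge0$, on $o_{10}$. Put the remaining mass of each $p_j$ on $p_{j0}$. For $j\ge1$,
\[
r_{j0}=1-P(X=j)-\sum_{y\ge1}(b+\delta)_{jy}\ge\kappa/2 .
\]
Hence $\theta\in\Theta$. The value $h_Q(\theta)$ does not depend on $\delta$ and lies in $[h_0,2\kappa]$.

We check that $h_QU_Q=\nu(b+\delta)$. Under any distribution inducing $\theta$, assign each type with $f=1$ to one edge that it satisfies. The load on the slot $(j,y)$ is at most $P(X=0,Y_j=y)\le(b+\delta)_{jy}$, so $h_QU_Q\le\nu(b+\delta)$. Conversely, represent an edge $e$ by the type with $X=0$, with $Y_j=y$ for $(j,y)\in e$, and with all other outcomes $0$. An optimal packing has mass at most $\kappa/2$, so it does not overload $o_{00}$ or any $r_{j0}$ with $j\ge1$. Lemma~\ref{lem1} gives $h_QU_Q\ge\nu(b+\delta)$.

It remains to simulate the data from the counts. All extra Poisson variables below are independent. If $N\le M$, then $o$ and $p_0$ do not depend on $\delta$. For $j\ge1$, let $I_j$ be the set of inputs of treatment $j$. Give outcome $y\ge1$ the count $Z^+_{jy}+\Poi(2Mb_{jy})$, omitting the first term outside $I$. Give outcome $0$ the count
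\[
\sum_{v\in I_j}Z_v^-+\Poi\Big(2M\Big(1-2\beta|I_j|-\sum_{y\ge1}b_{jy}\Big)\Big).
\]
These counts are independent $\Poi(2Mp_{jy})$ variables. If instead $n\le M<N$, then $p$ does not depend on $\delta$. Give each $v\in I$ the count $Z_v^-$, and give $(1,0)$ the count $\sum_{v\in I}Z_v^++\Poi(2M(1/2-\kappa))$. The other entries of $o$ are known, so we obtain independent $\Poi(2Mo_{jy})$ counts.

Arranged in random order, each family of counts is an i.i.d.\ sample of size $\Poi(2M)$. There are at most $k$ such samples, and each has fewer than $M$ members with probability at most $e^{-M/4}\le\alpha/k$. If none is too short, apply the accurate estimator to samples of the required sizes and multiply the result by $h_Q$.
\end{proof}

Since $\KL(\Poi(\mu')\|\Poi(\mu))\le(\mu'-\mu)^2/\mu$, the laws of one pair $(Z_v^+,Z_v^-)$ satisfy
\begin{equation}\label{eq:kl}
\KL(\text{law at }\delta_v=a\ \|\ \text{law at }\delta_v=0)\le4Ma^2/\beta=16M|I|a^2 .
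\end{equation}

The second lemma lets us design $\nu$ by describing exchanges of goods. An \emph{exchange system} has finitely many \emph{goods}, each of color $1$ or $2$, and some of the goods are called \emph{cash}. A \emph{swap} $s$ has a limit $\tau_s$ and two disjoint sets of goods $\In_s$ and $\Out_s$, each with at most one good of either color. Running $s$ at level $x_s\in[0,\tau_s]$ consumes $x_s$ units of each good in $\In_s$ and produces $x_s$ units of each good in $\Out_s$.

The system defines edges and capacities as follows. The vertices are the goods, together with a vertex $v_s$ of color $0$ for each swap. The edges are the sets $\{v_s\}\cup\In_s$ and $\{v_s\}\cup\Out_s$, and the singletons of the cash goods. Let
\[
b_{v_s}=\tau_s,\qquad b_g=\sum_{s:\,g\in\Out_s}\tau_s\ \text{ for a good }g,\qquad W=\sum_s\tau_s,
\]
so that $\|b\|_1\le3W$. If $k\ge3$, each residue class of treatments modulo $3$ has at least $\lfloor k/3\rfloor(\ell-1)\ge k\ell/10$ slots. So if there are at most $k\ell/10$ vertices, we can place those of color $i$ on distinct slots with $j\equiv i\pmod3$. Unused slots get capacity zero. This gives a valid family $\mathcal H$, and goods of color $1$ may serve as inputs.

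\begin{lemma}[Exchange systems]\label{lem3}
Let $\delta\ge0$ be an initial stock of goods.
\begin{enumerate}
\item[(i)] If the swaps can be run so that all final stocks are nonnegative and the total cash is $x$, then $\nu(b+\delta)\ge W+x$.
\item[(ii)] Suppose the goods have prices $\rho\ge0$ such that cash has price $1$, every good with $\delta_g>0$ has price $0$, and $\rho(\Out_s)\le\min\{1,\rho(\In_s)\}$ for all $s$. Here the price of a set is the sum of the prices of its members. Then $\nu(b+\delta)\le W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put weight $x_s$ on $\{v_s\}\cup\In_s$ and weight $\tau_s-x_s$ on $\{v_s\}\cup\Out_s$. These weights sum to $W$, and the unused capacity of each good equals its final stock. Put the unused cash capacity on the singleton edges.

For (ii), set $\rho(v_s)=1-\rho(\Out_s)\ge0$. Every edge then has price at least $1$. Weak duality gives
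\[
\nu(b+\delta)\le\rho^\top(b+\delta)=\sum_s\tau_s\{\rho(v_s)+\rho(\Out_s)\}=W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $S=k\ell$ in part (a) and $S=2\ell/\log_2\ell$ in part (b). Put
\[
B=S+\log(1/\alpha),\qquad M=c_1B/(\eps\kappa)^2 .
\]
We choose absolute constants in this order: $C_0$ large, then $c_1$ small, then $c\le c_1$ small. Since $\kappa\le h_0$, it suffices to find an $\mathcal H$ for which no accurate estimator exists when $\min(N,n)\le M$. For small $c$ we have $M\ge4B\ge4\log(k/\alpha)$, so Lemma~\ref{lem2} applies to any such estimator.

\emph{Step 1: the term $\log(1/\alpha)$.} Suppose $S\le C_0\log(1/\alpha)$. Take one input, let it form the only edge, and let $b=0$. Then $\nu(\delta)=\delta$, so $\tilde\nu$ tests $\delta=0$ against $\delta=5\eps\kappa$ with total error at most $4\alpha$. Every test has total error at least $e^{-\KL}/2$ \citep[Theorem 2.2]{tsybakov2009}. With \eqref{eq:kl} and $\alpha\le1/10$, this gives
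\[
400c_1(C_0+1)\log(1/\alpha)\ge\log\frac1{8\alpha}\ge\frac1{11}\log(1/\alpha),
\]
which is false for small $c_1$.

We may therefore assume that $S>C_0$ is large and that $B\le2S$. Part (b) continues in the Appendix. From now on $k\ge3$.

\emph{Step 2: hiding a bit in a tree.} For $t\ge0$, let $q_t$ be the least power of two that is at least $8(t+1)^2$, and let $w_t=\prod_{i<t}q_i$. Then
\begin{equation}\label{eq:q}
q_0=8,\qquad q_t\le16(t+1)^2,\qquad q_{t+1}\le4q_t\le q_t^2,\qquad w_t\ge8^t,\qquad\sum_{t\ge0}\frac2{q_t}<\frac12 .
\end{equation}
Assign distinct polynomials $\phi_\sigma(i)=a_1i+a_2i^2$ over the field $\mathbb F_{q_t}$ to the elements $\sigma\in\mathbb F_{q_{t+1}}$. This is possible because $q_{t+1}\le q_t^2$.

Consider a tree of height $T$ in which each node of height $t+1$ has $q_t$ children, indexed by $i\in\mathbb F_{q_t}$. A node of height $t$ has $w_t$ leaves below it and carries a \emph{symbol} in $\mathbb F_{q_t}$. Symbols are generated downward from the root. A node of height $t+1$ with symbol $\sigma$ draws an independent uniform \emph{shift} $u\in\mathbb F_{q_t}$, and gives its child $i$ the symbol $\phi_\sigma(i)+u$. This has two properties.
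\begin{itemize}
\item[(P1)] The symbol of any one child is uniform, whatever $\sigma$ is.
\item[(P2)] If $\sigma'\ne\sigma$, then for all $u,u'$ the equation $\phi_\sigma(i)+u=\phi_{\sigma'}(i)+u'$ has at most two solutions $i$.
\end{itemize}

\emph{Step 3: the exchange system of a tree.} Fix $a>0$, to be chosen in Step 4. For each node $v$ and each possible symbol $\sigma$ of $v$, create a good $(v,\sigma)$ of color $1$. The goods at the leaves are the inputs. If a leaf $v$ has symbol $\sigma$, the good $(v,\sigma)$ has initial stock $a$. All other initial stocks are zero.

We use two operations on goods of color $1$. Each copy of an operation has its own new goods $e,e'$ of color $2$, as needed.
\begin{itemize}
\item \emph{Pooling} $g$ and $g'$ into $g''$ consists of the swaps $\{g'\}\to\{e\}$, $\{g,e\}\to\{g'',e'\}$ and $\{e'\}\to\{g''\}$. Run at level $x$, they turn $x$ units each of $g$ and $g'$ into $2x$ units of $g''$. Suppose $2\rho(g'')\le\rho(g)+\rho(g')$ and these three prices are at most $1/2$. Then the swap inequalities of Lemma~\ref{lem3}(ii) hold with $\rho(e)=\rho(g')$ and $\rho(e')=\rho(g'')$.
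\item \emph{Halving} $g$ into $g'$ consists of the swaps $\{g\}\to\{e\}$ and $\{g,e\}\to\{g'\}$. Run at level $x$, they turn $2x$ units of $g$ into $x$ units of $g'$. If $\rho(g')\le\min\{1,2\rho(g)\}$, the swap inequalities hold with $\rho(e)=\rho(g')/2$.
\end{itemize}
Let $v$ be a node of height $t+1$ with children $v_i$. For every pair $(\sigma,u)\in\mathbb F_{q_{t+1}}\times\mathbb F_{q_t}$, add a \emph{recipe}. It is a complete binary tree of $q_t-1$ poolings, with its own intermediate goods of color $1$, which pools the $q_t$ goods $(v_i,\phi_\sigma(i)+u)$ into $(v,\sigma)$. Its swaps have limit $aw_{t+1}$. Finally, halve the good $(\mathrm{root},1)$ into a new good, and halve that into a new cash good, with limits $aw_T$. The system contains all recipes, so it does not depend on the symbols or shifts. Only the stock does.

\emph{Step 4: size and admissibility.} A node of height $t+1$ has at most $4q_t^3$ poolings, and each adds at most six vertices. By \eqref{eq:q}, the number of vertices for one tree is at most
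\[
\sum_{t\le T}q_t\frac{w_T}{w_t}+\sum_{t<T}24q_t^3\frac{w_T}{w_{t+1}}+8\le C_1w_T ,
\]
where $C_1\ge1$ is an absolute constant. This linear count is the reason that no logarithm is lost.

Take $R=\lfloor k\ell/(10C_1w_T)\rfloor$ disjoint trees. Their vertices fit on the slots. Since $w_T\le(16T^2)^T=(k\ell)^{o(1)}$, we have $R\ge1$ when $C_0$ is large. Thus
\[
|I|=8Rw_T\ge\frac{k\ell}{3C_1}.\qquad\text{Set}\quad a=\frac{160\,\eps\kappa}{|I|}.
\]
The limits sum to
\[
W\le Raw_T\Big(4+\sum_{t<T}12q_t^3\Big)\le C_2T^7\eps\kappa
\]
for an absolute constant $C_2$, and $\|\delta\|_1=20\eps\kappa$. As $\eps\le c/T^7$, every possible stock $\delta$ is admissible when $c$ is small.

\emph{Step 5: the sharp bound reads the bit.} Under hypothesis $H_1$ all $R$ roots have symbol $1$, and under $H_0$ all have symbol $0$. The shifts are independent.

Under $H_1$, run at each internal node the recipe of its actual symbol and shift. By induction, a node of height $t$ obtains $aw_t$ units of the good of its actual symbol, and no limit is exceeded. Each tree then yields $aw_T/4$ units of cash. By Lemma~\ref{lem3}(i),
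\[
\nu(b+\delta)\ge W+Raw_T/4=W+5\eps\kappa .
\]

Under $H_0$, give a leaf good the price $0$ if it is in stock and $1/2$ otherwise. Going up the tree, give each intermediate good the average price of the two goods pooled into it, and set
\[
\rho(v,\sigma)=\min_{u\in\mathbb F_{q_t}}\frac1{q_t}\sum_{i\in\mathbb F_{q_t}}\rho\big(v_i,\phi_\sigma(i)+u\big)
\]
at height $t+1$. All these prices are at most $1/2$, and they meet the condition of every pooling. Suppose $\sigma$ is not the actual symbol of $v$. By (P2), for each $u$, at least $q_t-2$ terms of the sum involve a symbol that is not the actual symbol of that child. By induction, every wrong symbol at height $t$ has price at least $\frac12\prod_{i<t}(1-2/q_i)$, which is at least $1/4$ by \eqref{eq:q}. In particular $\rho(\mathrm{root},1)\ge1/4$. We can therefore give the outputs of the two halvings the prices $1/2$ and $1$. By Lemma~\ref{lem3}(ii), $\nu(b+\delta)\le W$.

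Comparing $\tilde\nu$ with $W+\frac52\eps\kappa$ thus tests $H_0$ against $H_1$ with total error at most $4\alpha\le2/5$.

\emph{Step 6: the data do not reveal the bit.} Let $P_{t,\sigma}$ be the law of the counts $Z^\pm$ below a node of height $t$, given that its symbol is $\sigma$. We show by induction that
\begin{equation}\label{eq:mix}
P_{t,\sigma}=(1-e_t)G_t+e_tG_{t,\sigma},\qquad 8q_t^2e_t\le2^{-2^t},
\end{equation}
for probability measures $G_t$ and $G_{t,\sigma}$, where $e_t$ and $G_t$ do not depend on $\sigma$.

For $t=0$, let $P_*$ be the law at a leaf when all eight stocks are zero. By \eqref{eq:kl} and Pinsker's inequality,
\[
\TV(P_{0,\sigma},P_*)^2\le8M|I|a^2=\frac{8\cdot160^2c_1B}{|I|}\le48\cdot160^2C_1c_1\le2^{-26}
\]
for small $c_1$. Take $(1-e_0)G_0=\min_\sigma P_{0,\sigma}$, the pointwise minimum of the mass functions. It is at least $P_*-\sum_\sigma(P_*-P_{0,\sigma})_+$. Hence $e_0\le8\cdot2^{-13}$, that is, $8q_0^2e_0\le1/2$.

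For the induction step, insert \eqref{eq:mix} into
\[
P_{t+1,\sigma}=\frac1{q_t}\sum_{u}\bigotimes_{i}P_{t,\phi_\sigma(i)+u}
\]
and expand the product. By (P1), a term with at most one factor of the form $G_{t,\cdot}$ does not depend on $\sigma$ after averaging over $u$. The remaining terms have a total mass $e_{t+1}\le q_t^2e_t^2/2$, which does not depend on $\sigma$ either. Since $q_{t+1}\le4q_t$, we get $8q_{t+1}^2e_{t+1}\le(8q_t^2e_t)^2$. This proves \eqref{eq:mix}.

As $2^T\ge\log_2(k\ell)$, the laws of all the counts under $H_0$ and $H_1$ are within total variation distance $Re_T\le1/512$. Every test therefore has total error at least $511/512$, which contradicts Step 5.
\end{proof}

\begin{remark}[Excluding ties does not help]\label{rem2}
For the PoCs above, $\Theta_0=\{\theta\in\Theta:h_Q(\theta)\ge h_0\}$ is convex and has the same dimension as $\Theta$. For a fixed estimator and fixed sample sizes, $P_\theta(|\tilde U-U_Q(\theta)|>\eps)$ is lower semicontinuous on $\Theta_0$, because $U_Q$ is continuous and the sample space is finite. So if it exceeds $\alpha$ somewhere, it does so on a relatively open set. Ties lie in finitely many hyperplanes. Hence Theorem~\ref{thm2} still holds if accuracy is required only where the optimal term is unique, which is the hypothesis of Theorem~1 of \citet{cheng2026}.
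\end{remark}

\begin{remark}[Unequal arms]
The proof limits the size of an arm only if the arm contains inputs, and at most $k/2$ arms do. For any fixed allocation of $m$ experimental units, we may relabel the treatments so that these are the smallest arms. Each then has at most $2m/k$ units. Theorem~\ref{thm2} therefore holds with $2m/k$ in place of $N$, for a PoC that depends on the allocation.
\end{remark}

\section{Example}

The construction above needs a large model, but the dependence on dimension already appears in simple ones. The figures here come from a closed-form limit, not from simulation.

Let $k=2$, and let $Q$ be $P(Y_0=Y_1)$, the probability that treatment makes no difference. Let $\mu$ be the observational distribution of $Y$. Lemma~\ref{lem1} gives
\[
U_Q=\sum_y\{\min(o_{0y},r_{1y})+\min(o_{1y},r_{0y})\}=1-\TV(\mu,p_0)-\TV(\mu,p_1).
\]
Take $N=n$. Each linear term of this formula has variance at most $\frac1{4N}+\frac1{4N}+\frac1N$. For $\eps=\alpha=0.05$, a variance calculation thus gives $N=2305$ for every $\ell$.

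Now let $o$, $p_0$ and $p_1$ be uniform. Each $\sqrt N(\hat\mu_y-\hat p_{jy})$ is asymptotically normal with variance $2(\ell-1)/\ell^2$. By uniform integrability,
\[
\sqrt N\;\mathbb E(U_Q-\hat U_Q)\longrightarrow2\sqrt{(\ell-1)/\pi}.
\]
At $N=2305$, this approximation to the bias is $0.024$ for $\ell=2$, $0.071$ for $\ell=10$, and $0.165$ for $\ell=50$. With ten outcome levels it already exceeds the whole margin of error.

\section{Discussion}

Ties have measure zero, and this might suggest that they can be ignored in planning a study. Corollary~\ref{cor2} justifies the normal approximation once the gap exceeds a multiple of $\sqrt{k\ell/\min(N,n)}$, but the gap is not known in advance. Theorem~\ref{thm2} and Remark~\ref{rem2} show that the distributions with smaller gaps decide the sample size. The difficulty cannot be removed by smoothing or bias correction, because the lower bound covers every estimator. Nor can one source of data replace the other, since the bound applies to $\min(N,n)$.

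Our results have four limits. First, they determine the order and not the best constant. For $k=\ell=2$, $h_0=1$ and $\eps=\alpha=0.05$, Theorem~\ref{thm1} asks for about $16{,}200$ units per sample. This covers all PoCs with $h_Q=1$ at once and involves no approximation, but it is far above the asymptotic figure $m=n=1921$ of \citet{cheng2026} for PNS. Second, the lower bound is a worst case over PoCs. The hard event is a union of conjunctions of at most three counterfactual statements, and a single conjunction may need fewer samples. Third, we do not close the logarithmic gap for $k=2$ and large $\ell$, and we prove no lower bound outside the stated ranges of $\eps$. Fourth, for large $k$ we do not treat allocations that are adaptive or tailored to one PoC. For bounded $k$ these cannot change the order, since $m$ draws from every arm simulate any design with $m$ units.

\section{Conclusion}

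We gave a finite-sample error bound for the plug-in estimator of sharp PoC bounds. It holds for all PoCs simultaneously, with or without ties, and it recovers the delta-method limits. With three or more treatments and a small margin of error, the resulting sample size $(k\ell+\log(1/\alpha))/(h_0\eps)^2$ is also necessary, up to an absolute constant, in each arm and in the observational study. In the worst case, estimating the bound of one PoC thus takes the same order of data as estimating the bounds of all of them.

\appendix
\section{Appendix}
\subsection{Completion of the proof of Theorem~\ref{thm2}(b)}

The argument follows \citet{lepski1999}, \citet{cai2011} and \citet{jiao2018}. After Step~1, $\ell$ is large and $B\le4\ell/\log_2\ell$. Let $D=2\lceil\log_2\ell\rceil$. We use Lemma~1 of \citet{cai2011}, together with Bernstein's estimate quoted there. It gives symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree up to order $D$ and whose first absolute moments differ by at least $c_0/D$. Here $c_0>0$ is absolute.

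Take the edges $\{(0,y),(1,y)\}$ and the inputs $(1,y)$ for $1\le y\le\ell-1$. Put $a=16\eps\kappa D/(c_0|I|)$, let $b=a$ on every slot, and let $\delta_{1y}=au_y$. Under $H_i$ the $u_y$ are independent with law $\mu_i$. Since $\eps\le c/\log_2\ell$, these $\delta$ are admissible for small $c$. We have
\[
\nu(b+\delta)=a\sum_y\{1+\min(0,u_y)\}.
\]
By symmetry, the means of this quantity under $H_0$ and $H_1$ differ by at least $a|I|c_0/(2D)=8\eps\kappa$. By Chebyshev's inequality, it deviates from its mean by more than $\eps\kappa$ with probability at most $256D^2/(c_0^2|I|)\le1/100$. So Lemma~\ref{lem2} gives a test with total error at most $4\alpha+2/100\le0.42$.

The likelihood ratio of one pair of counts at $\delta_v=au$ to that at $\delta_v=0$ is
\[
L_u=(1+au/\beta)^{Z^+}(1-au/\beta)^{Z^-}.
\]
The Poisson generating function gives $\mathbb E_0[L_uL_{u'}]=e^{\xi uu'}$, where
\[
\xi=16M|I|a^2=\frac{4096\,c_1BD^2}{c_0^2|I|}\le\frac D{4e}
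\]
for small $c_1$. Hence
\[
\mathbb E_0\Big(\int L_u\,d(\mu_1-\mu_0)\Big)^2=\sum_{j>D}\frac{\xi^j}{j!}\Big(\int u^j\,d(\mu_1-\mu_0)\Big)^2\le4\sum_{j>D}4^{-j}\le4^{1-D}.
\]
The two laws of one pair are thus within total variation distance $2^{-D}$, and the laws of all the counts are within $\ell\,2^{-D}\le1/\ell$. Every test has total error at least $1-1/\ell>0.42$, a contradiction. \qed

\end{document}
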